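# COMPUTATIONAL THRESHOLDS FOR MULTILAYER TENSOR FACTORIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multilayer tensor factorization adds to each subject's latent factor a nested factor shared by its subgroup. The extra layer was designed for the "cold-start" problem. We ask how far it lowers the computational barrier of noisy tensor completion, which stands at about $n^{d/2}$ entries for order $d$ and side length $n$. For sign-valued random effects, with any fixed rank, unequal modes and any number of layers, we give an explicit formula for the required sample size. A polynomial-time algorithm attains it and a low-degree lower bound matches it, up to logarithmic factors. For rank one and well-separated layers, accuracy rises in jumps, which we locate with their exact constants. The lower bounds follow from an information-percolation inequality for polynomials. As an application, a taxonomy with branching number $s$ and parent–child correlation $\rho$ leaves the sample exponent at $d/2$ if $s\rho^4\le1$, and lowers it to one exactly when $s\rho^{2d}\ge1$.

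## 1. Introduction

Users, items and contexts usually come with a classification: stores belong to regions, and products to brands and categories. Bi, Qu and Shen [3] build such labels into tensor factorization by writing each factor as an individual part plus a part shared within a subgroup. Their algorithm finds a stationary point, whereas their statistical theory concerns near-global minimizers. They also observe that the nested layer copes well with high-order tensors having very few observed entries.

This sparse regime is where tensor completion is believed to be computationally hard. A tensor of fixed rank has $O(n)$ parameters, but standard efficient methods need about $n^{d/2}$ entries [4, 11]. Barak and Moitra [2] trace this gap to random parity problems; see [10, 15] for recent results on noisy parity.

Side information can remove the gap. Yu and Xi [20] need only $n^{1+\kappa}$ entries, for any $\kappa>0$, when each mode has a known vector correlated with all its factors. Li and Ng [9] obtain nearly linear sample size at order three from an accurate subspace in one mode. Ibriga and Sun [8] use a coupled covariate matrix, and Elmahdy et al. [5] study hierarchical side information for matrices.

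These results leave two issues open for the multilayer model. First, labels supply no vector correlated with the factors, since the subgroup effects are unknown and have mean zero. Learning those effects is itself a tensor problem. Second, subgroups may explain only a small share of the variance, so knowing their effects may not suffice to learn the individual factors. How many subgroups may there be, and how much must they explain, for the barrier to fall?

In this paper, we answer this question through formula (3.2). Theorems 4.1 and 4.2 give matching bounds at every level of prediction accuracy, and Theorem 4.3 gives the exact cost of passing from one layer to the next. Hardness is meant in the low-degree sense of Schramm and Wein [16]. To our knowledge, these are the first matching computational bounds for tensor completion with subgroup labels.

Our arguments build on two lines of work. The comparison of noise with erasures is the information-percolation idea of Abbe and Boix-Adserà [1] and Polyanskiy and Wu [13]. Using Nishimori's moment identity [12], we show that this comparison respects polynomial degree. Tree polynomials were used to reach sharp thresholds for sparse signals with independent coordinates by Sohn and Wein [17] and Fu and Sohn [6], and we adapt that device.

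The form of the answer also has precedents. The constant in Theorem 4.3 is the one suggested by the message-passing recursion for tensor PCA with side information [14]. Formula (3.2) agrees heuristically with the annealed Franz–Parisi criterion. Tsirkas, Wang and Zadik [19] justify that criterion, up to logarithms, for Gaussian additive models with nonnegative cumulants, a class that does not contain our model.

Section 2 sets up the model, and Section 3 describes the method. Section 4 states the results, Section 5 works out examples, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2. Preparations

### 2.1. Notation and the Multilayer Model

Fix an order $d\ge3$, a rank $r\ge1$ and a noise level $\sigma>0$. Constants $C$ may depend on these. Mode $k$ has $n_k$ subjects, and limits are taken as $n=\max_k n_k\to\infty$.

Mode $k$ carries $L_k$ known nested partitions, called *layers*. Layer $\ell$ has $m_{k\ell}$ groups of equal size, where $m_{k1}<\dots<m_{kL_k}=n_k$. The last layer thus consists of the subjects. Each group below the first layer is joined to its parent by a *link*. Put $L=\max_kL_k\le1+\log_2n$.

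Let $0=\tau_{k0}<\tau_{k1}\le\dots\le\tau_{kL_k}=1$ be known. The factors $b^k_j\in\{\pm1\}^{n_k}$ are generated independently over $k\le d$ and $j\le r$ as follows.

- Groups in the first layer receive independent uniform signs.
- A group in layer $\ell\ge2$ receives its parent's sign times an independent sign with mean $(\tau_{k,\ell-1}/\tau_{k\ell})^{1/2}$.
- The signs in the last layer form $b^k_j$.

Given the first $\ell$ layers, a subject's factor has mean $\sqrt{\tau_{k\ell}}$ times the sign of its group. Hence $\tau_{k\ell}$ is the share of variance explained by layer $\ell$. Two layers give the decomposition $b=p+q$ of [3], where the nested factor $q$ has variance $\tau_{k1}$ and the latent factor $p$ is conditionally centered.

Let $\Theta=\sum_{j=1}^r\Theta_j$ with $\Theta_j=b^1_j\circ\dots\circ b^d_j$. We observe $(I_a,y_a)$ for $a=1,\dots,N$, where
$$y_a=\Theta(I_a)+\sigma\varepsilon_a .$$
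The indices $I_a=(I_{a1},\dots,I_{ad})$ are uniform, the $\varepsilon_a$ are standard normal, and all are independent of each other and of the factors. With $\zeta\sim N(1,\sigma^2)$, define the reliability of an observation as
$$\vartheta=\mathrm E\tanh^2(\zeta/\sigma^2)=\mathrm E\tanh(\zeta/\sigma^2).$$
The two expressions agree because $\mathrm E(\operatorname{sign}\zeta\mid|\zeta|)=\tanh(|\zeta|/\sigma^2)$.

For vectors and tensors, $\langle\cdot,\cdot\rangle$ is the *average* of the entrywise products, and $\|\cdot\|$ is the associated norm. The Euclidean norm is $|\cdot|$. The projection $\Pi_{k\ell}$ averages within the groups of layer $\ell$.

### 2.2. Low-Degree Predictors

For an independent uniform test index $I_0$, the accuracy of a predictor $f$ is
$$R^2(f)=1-\mathrm E\{f-\Theta(I_0)\}^2/r.$$
Least squares over the at most $2^{rdn}$ possible tensors gives $R^2\to1$ once $N/n\to\infty$. Any larger requirement is therefore computational.

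A square-integrable predictor has *degree at most $D$* if it is a sum of terms, each depending arbitrarily on the labels, on $I_0,\dots,I_N$, and on at most $D$ responses. This is a form of coordinate degree [7], and it includes all degree-$D$ polynomials in the responses. Failure at degrees well above $\log n$ is standard evidence of computational hardness, though it is not a proof against all algorithms.

## 3. A Coarse-to-Fine Method

### 3.1. General Methodology

For $\lambda\ge1$, define
$$\phi_k(\lambda)=\max_{1\le\ell\le L_k}\tau_{k\ell}\min\Big\{1,\sqrt{\lambda/m_{k\ell}}\Big\},\qquad \Phi(\lambda)=\prod_{k=1}^d\phi_k(\lambda).\tag{3.1}$$
A layer attaining the maximum is called *active* at $\lambda$. Set
$$N^*(\Lambda)=\max_{1\le\lambda\le\Lambda}\frac{\lambda}{\Phi(\lambda)},\qquad N^*=N^*(n).\tag{3.2}$$
Then $\Phi(n)=1$ and $n\le N^*\le n^{d/2}$.

The method raises $\lambda$ gradually. At stage $\lambda$, it works on the active layers and explains a share of order $\phi_k(\lambda)$ of the variance in mode $k$. This stage costs about $\lambda/\Phi(\lambda)$ observations, so $N^*$ is the cost of the most expensive stage.

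### 3.2. Parameter Training

Each operation below uses fresh batches of $B$ observations.

*Spectral step.* Choose one layer in each mode, with $m_1,\dots,m_d$ groups, and let $m_*=\prod_lm_l$. Let $u_a$ be the mode-$k$ group of observation $a$, and $c_a$ the tuple of its other groups. Form the $m_k\times(m_*/m_k)$ matrix
$$\hat A=\frac{\sqrt{m_*}}{B}\sum_ay_ae_{u_a}e_{c_a}^\top,$$
and form $\hat A'$ from a second batch. Return the leading $r$-dimensional left singular space of $\hat A\hat A'^\top$, viewed as a space of vectors constant on groups.

*Refinement step.* Given unit vectors $w^l$ for $l\ne k$, compute
$$g(i)=\frac{n_k}{B}\sum_ay_a\,1\{I_{ak}=i\}\prod_{l\ne k}w^l(I_{al}).\tag{3.3}$$
Refinement at layer $\ell$ returns $\Pi_{k\ell}g/\|\Pi_{k\ell}g\|$, or any unit vector if the denominator vanishes. *Rounding* returns $\operatorname{sign}(\Pi_{k\ell}g)$ instead.

*Selection step.* From a list of unit tensors and their negatives, return the tensor $\hat W$ maximizing $\sum_ay_aW(I_a)$.

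### 3.3. Algorithm

Put $\kappa=1/(8r)$ and fix a target $\Lambda\in[1,n]$.

**Algorithm 1: Coarse-to-Fine Factorization**

1. *(Splitting)* Divide $\lfloor N^*(\Lambda)\log^3n\rfloor$ observations into $\lceil\log_2n\rceil+5$ equal batches, discarding the rest.
2. *(Initialization)* Use the layers active at $\lambda=1$. Apply the spectral step to every mode except one with the most groups. Take a $\kappa/4$-net of bounded size of the unit sphere in each returned space. Each tuple of net points is a candidate, which is completed by refining the remaining mode.
3. *(Layer update)* While $\lambda<\Lambda$, set $\lambda\leftarrow\min(2\lambda,\Lambda)$ and refine all modes of every candidate simultaneously at the active layers.
4. *(Output)* If $\Lambda<n$, select $\hat W$ among the candidates' outer products and return $2^{-d-1}\Phi(\Lambda)^{1/2}\hat W$. If $\Lambda=n$, round all candidates at the last layer and return the sum of $r$ rounded outer products with the least squared error on a fresh batch.

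The number of candidates is bounded, so the running time is polynomial.

## 4. Theoretical Properties

We first bound the accuracy of low-degree predictors. We then show that Algorithm 1 matches the bound, and finally determine exact constants.

### 4.1. Lower Bounds

Let $x$ be a uniform sign vector, and let $\chi_0$ and $\chi_e$, $e\in\mathcal E$, be products of its coordinates. Let $z_e=\chi_e\xi_e$, where the signs $\xi_e$ are independent of each other and of $x$, with means $h_e\in(0,1]$. Separately, declare each $e$ *open* independently with probability $h_e^2$.

**Lemma 4.1.** *Let $\mathcal S$ be any family of subsets of the finite set $\mathcal E$. If $f$ is a linear combination of the monomials $\prod_{e\in S}z_e$, $S\in\mathcal S$, then*
$$\mathrm E(f-\chi_0)^2\ge1-\mathrm P\Big(\text{some }S\in\mathcal S\text{ is entirely open and }\prod_{e\in S}\chi_e=\chi_0\Big).$$

Applied to both the observations and the links, this reduces hardness to $d$ scalar inequalities.

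**Proposition 4.1.** *Choose $\ell_k\in\{0,\dots,L_k\}$ and put $\omega_k=\sum_{h>\ell_k}\tau_{kh}^2/m_{kh}$. Suppose $t_1,\dots,t_d>0$ satisfy*
$$\tau_{k\ell_k}+\frac{D\omega_k}{t_k}+N\vartheta\,\omega_k\prod_{l\ne k}t_l\le t_k,\qquad k=1,\dots,d.\tag{4.1}$$
*Then every predictor of degree at most $D$ has $R^2\le r\prod_kt_k$.*

**Theorem 4.1.** *Let $\lambda\ge D\ge1$. If $N\le(9L)^{-d/2}\lambda/\Phi(\lambda)$, then every predictor of degree at most $D$ has*
$$R^2\le r(9L)^{d/2}\,\Phi(\lambda).$$
*In particular, $N\le(9LD)^{-d/2}N^*$ implies $R^2\le r(9LD)^{d/2}\,n/N^*$.*

### 4.2. Algorithmic Properties

**Assumption 4.1.** *For every $k$, $m_{k1}/L_k\to\infty$.*

Write $\bar\tau_{k\ell}=\mathrm E\|\Pi_{k\ell}b^k_j\|^2$. Two subjects in the same layer-$\ell$ group have correlation at least $\tau_{k\ell}$, so $\bar\tau_{k\ell}\ge\tau_{k\ell}$.

**Lemma 4.2.** *Under Assumption 4.1, there is $\mu\to0$ such that, with probability tending to one, for all $k,\ell,j,j'$,*
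$$\big|\langle\Pi_{k\ell}b^k_j,\Pi_{k\ell}b^k_{j'}\rangle-\bar\tau_{k\ell}1\{j=j'\}\big|\le\mu\bar\tau_{k\ell}.\tag{4.2}$$

The next two lemmas hold for large $n$, conditionally on any factors satisfying (4.2).

**Lemma 4.3.** *In the spectral step, let $\gamma^2$ be the product of the $\bar\tau$'s of the chosen layers. Suppose $m_k\le\sqrt{m_*}$ and $C^{-1}\gamma^{-2}\sqrt{m_*}\log^2n\le B\le n^C$. Then, for each $j$, the normalized projection of $b^k_j$ on the chosen layer is within $o_P(1)$ of the returned space.*

Call a unit vector $w$ in mode $k$ *$t$-aligned* with component $j$ if
$$\langle w,b^k_j\rangle\ge\sqrt t\qquad\text{and}\qquad|\langle w,b^k_{j'}\rangle|\le\kappa\langle w,b^k_j\rangle\quad\text{for all }j'\ne j.$$

**Lemma 4.4.** *Suppose $w^l$ is $t_l$-aligned with component $j$ for $l\ne k$, and $0<t'\le\tau_{k\ell}/4$. Then refinement at layer $\ell$ is $t'$-aligned with component $j$, except with probability at most*
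$$\frac{C}{B\prod_{l\ne k}t_l}\Big(\frac{t'm_{k\ell}}{\tau_{k\ell}^2}+\frac1{\tau_{k\ell}}\Big).$$

**Theorem 4.2.** *Suppose Assumption 4.1 holds and $N\ge N^*(\Lambda)\log^3n$. For large $n$, Algorithm 1 achieves*
$$R^2\ge4^{-d-1}\Phi(\Lambda)/r.$$
*If $\Lambda=n$, then $R^2\to1$.*

Since $\Phi$ is nondecreasing, Theorems 4.1 and 4.2 match along the whole learning curve. Up to logarithmic factors, $N^*(\Lambda)$ observations suffice for accuracy $\Phi(\Lambda)$, and with fewer observations no predictor of polylogarithmic degree exceeds that accuracy.

### 4.3. Exact Asymptotic Thresholds

Now let all modes have the same parameters $(m_\ell,\tau_\ell)$, and put $M_\ell=m_\ell/\tau_\ell^2$.

**Assumption 4.2.** *The rank is one, $L$ is fixed and $m_1\to\infty$. For every $1\le\ell<L$, both $\tau_{\ell+1}/\tau_\ell$ and $M_{\ell+1}/M_\ell$ are at least $\log n$.*

Define $N_0=M_1^{d/2}\log^3n$ and, for $1\le\ell<L$,
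$$N_\ell=\frac{c_d}{\vartheta}\cdot\frac{m_{\ell+1}}{\tau_{\ell+1}^2\,\tau_\ell^{d-2}},\qquad c_d=\frac{(d-2)^{d-2}}{(d-1)^{d-1}}.$$

**Theorem 4.3.** *Suppose Assumption 4.2 holds. Fix $\epsilon\in(0,1)$ and $1\le\ell<L$. For large $n$:*

*(i) If $N\le(1-\epsilon)N_\ell$, every predictor of degree at most $\epsilon\tau_\ell^2M_{\ell+1}/(2d)$ has $R^2\le(2\tau_\ell)^d$.*

*(ii) If $N\ge(1+\epsilon)(N_0+\dots+N_\ell)$, a polynomial-time predictor has $R^2\ge(1-\epsilon)\tau_{\ell+1}^d$. The exponent of its running time depends on $\epsilon$.*

Thus, whenever $N_0+\dots+N_{\ell-1}=o(N_\ell)$, accuracy jumps by an unbounded factor at $N_\ell$. For $\ell=L-1$, the jump is from zero to one.

## 5. Examples

### 5.1. One Layer of Subgroups

Let every mode have $n$ subjects in $m$ subgroups that explain a share $\tau$ of the variance. If $n\tau^2\le m$, then $\phi_k(\lambda)=\sqrt{\lambda/n}$ on $[1,n]$. Otherwise $\lambda/\Phi(\lambda)$ decreases on $[1,m]$, increases on $[m,n\tau^2]$ and decreases on $[n\tau^2,n]$. Hence
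$$N^*=\min\Big\{n^{d/2},\ \max\Big(\frac{m^{d/2}}{\tau^d},\ \frac{n}{\tau^{d-2}}\Big)\Big\}.$$
The two inner terms are the costs of learning the nested factors and of passing from them to the latent factors. Labels lower $N^*$ exactly when $\tau$ exceeds the inverse square root of the subgroup size.

For instance, take $d=3$, $r=1$, $m=n^{1/5}$ and $\tau=n^{-1/5}$. The nested factors are learned from about $n^{9/10}$ observations. Accuracy then stays of order $n^{-3/5}$, even at degrees of order $n^{3/5}$, until it jumps to one at $N=n^{6/5}/(4\vartheta)$.

This plateau also limits cold-start prediction. Proposition 4.1 and its proof remain valid when the test user is a new member of a uniformly chosen subgroup. Below the jump, low-degree accuracy for that user is $O(\tau^3)$, although knowing the existing factors would give accuracy $\tau$.

### 5.2. Unequal Modes

Suppose every $\tau_{k1}$ is bounded away from zero. A mode without labels is included by taking $L_k=1$ and $m_{k1}=n_k$. Then $\lambda/\Phi(\lambda)$ has the order of $\lambda\prod_k\max\{1,\sqrt{m_{k1}/\lambda}\}$. Its logarithm is convex in $\log\lambda$, so the maximum is at an endpoint:
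$$N^*\asymp n+\sqrt{m_{11}m_{21}\cdots m_{d1}}.$$
The gap closes precisely when the product of the subgroup counts is $O(n^2)$.

### 5.3. Deep Taxonomies

Let every group split into $s$ subgroups, with correlation $\rho$ along each link, where $s$ and $\rho$ are fixed. Take equal modes with $m_1=n^{o(1)}$ and $m_1/\log n\to\infty$, and put $\beta=\log_s(\rho^{-2})$. Then $\tau_\ell=(m_\ell/n)^\beta$ and $\phi_k(\lambda)=n^{o(1)}(\lambda/n)^{\min(\beta,1/2)}$. Therefore
$$\frac{\log N^*}{\log n}\to\begin{cases}1,& s\rho^{2d}\ge1,\\ d\beta,& s\rho^{2d}<1<s\rho^4,\\ d/2,& s\rho^4\le1.\end{cases}$$
Depth matters here. For $d=3$ and $\beta=1/3$, the full taxonomy gives $N^*=n^{1+o(1)}$. Every two-layer model with $\tau=(m/n)^{1/3}$ has $N^*\ge n^{6/5}$.

## 6. Discussion

Nested factors split one hard search into a sequence of easier ones, and the most expensive of these determines the sample size. This suggests a rule for choosing subgroups. The first layer should make $m/\tau^2$ small, and further layers should be inserted where $\lambda/\Phi(\lambda)$ peaks.

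The results concern sign-valued factors, balanced groups and uniform sampling. Exact constants are proved only under Assumption 4.2. The lower bounds are unconditional for low-degree predictors, but reading them as bounds on running time requires $\sigma>0$, since noiseless parity equations can be solved by elimination. Whether the block-improvement algorithm of [3] reaches these thresholds remains open.

## Appendix

### Proof of Lemma 4.1

Put $U_e=h_e\xi_e$ and write $f=\sum_{S\in\mathcal S}c_S\prod_{e\in S}\chi_eU_e$. We have $\mathrm EU_e=\mathrm EU_e^2=h_e^2$, and $(f-\chi_0)^2$ has degree at most two in each $U_e$. Its expectation is therefore unchanged when each $U_e$ is replaced by the indicator that $e$ is open.

After this replacement, condition on the indicators. If no open $S\in\mathcal S$ has product $\chi_0$, the resulting function of $x$ is orthogonal to $\chi_0$, and its mean squared error is at least one. ∎

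### Proof of Proposition 4.1

*Step 1: reduction to percolation.* Fix a component $j$, and generate it as follows. Give every group $u$, in all layers and modes, an independent uniform sign $x_u$. For a link $e=\{u,u'\}$, let $\chi_e=x_ux_{u'}$ and $z_e=\chi_e\xi_e$, where $\xi_e$ has the mean specified in Section 2.1. For a subject $i$, let $\pi_i$ be the product of the $z_e$ along its path to the first layer. The signs $\pi_ix_i$ then have the law of the factors.

Write $y_a-\sum_{j'\ne j}\Theta_{j'}(I_a)=\Theta_j(I_a)\zeta_a$, where the $\zeta_a\sim N(1,\sigma^2)$ are independent of everything else. Put $\chi_a=\prod_kx_{I_{ak}}$ for $a\ge0$, and $z_a=\chi_a\operatorname{sign}\zeta_a$ for $a\ge1$. Then
$$\Theta_j(I_a)\zeta_a=|\zeta_a|\,z_a\prod_k\pi_{I_{ak}},\qquad\Theta_j(I_0)=\chi_0\prod_k\pi_{I_{0k}}.$$

Condition on the indices, the other components and all $|\zeta_a|$. If $f$ has degree at most $D$, then $f\prod_k\pi_{I_{0k}}$ is a multilinear polynomial in $z$, and each monomial involves at most $D$ observations. Apply Lemma 4.1 and remove the conditioning. Each observation is now open with probability $\vartheta$. A subject's path to layer $h$ is open with probability $\tau_{kh}$.

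Let $p$ be the probability that some open set $S$, containing at most $D$ observations, has product $\chi_0$. We have shown that $\mathrm E\{cf-\Theta_j(I_0)\}^2\ge1-p$ for every real $c$. Hence $\{\mathrm Ef\Theta_j(I_0)\}^2\le p\,\mathrm Ef^2$. Summing the correlations over $j$ gives
$$rR^2(f)\le2r\sqrt{p\,\mathrm Ef^2}-\mathrm Ef^2\le r^2p.$$
It remains to show that $p\le\prod_kt_k$.

*Step 2: diagrams.* Suppose such a set $S$ exists. Give each observation in $S$, and the test index, one *slot* in each mode, placed at its subject. Every $x_u$ occurs an even number of times in $\chi_0\prod_{e\in S}\chi_e$. Thus a link belongs to $S$ exactly when an odd number of slots lie below it, and every first-layer group contains an even number of slots.

In mode $k$, move the slots upward. At each group in a layer $h>\ell_k$, pair off the slots present, and send the remaining one, if any, to the parent. Slots reaching layer $\ell_k$ stop and are called *single*. There are none if $\ell_k=0$. The paths traveled are open and have no link in common.

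A *diagram* records the observations, the pairs and the single slots. Keep only the part connected to the test index through pairs.

Fix a diagram and the meeting layer of each pair. A pair meeting in layer $h$ requires two independent indices to share a group, which has probability $1/m_{kh}$. Given indices for which all paths are link-disjoint, its two paths are open with probability $\tau_{kh}^2$. The path of a single slot is open with probability $\tau_{k\ell_k}$, and all these factors multiply.

Summing over meeting layers, $p$ is at most the total weight of connected diagrams with at most $D$ observations. A diagram's weight has a factor $\vartheta$ per observation, $\omega_k$ per mode-$k$ pair, and $\tau_{k\ell_k}$ per mode-$k$ single slot.

*Step 3: counting.* Explore a diagram, starting with the $d$ test slots pending. Take the first pending slot, in a fixed order, and let $k$ be its mode. There are three possibilities.

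- It is single, with weight $\tau_{k\ell_k}$.
- It is paired with another pending slot. There are at most $D$ choices, each of weight $\omega_k$.
- It is paired with a slot of a new observation. There are at most $N$ choices, each of weight $\vartheta\omega_k$, and the other $d-1$ slots of that observation become pending.

The exploration ends within $d(D+1)$ steps. We claim that the total weight of all completions of a state is at most the product of $t_{\text{mode}}$ over its pending slots. This holds when no slot is pending. By backward induction, the three possibilities contribute at most that product times
$$\frac{\tau_{k\ell_k}}{t_k}+\frac{D\omega_k}{t_k^2}+\frac{N\vartheta\omega_k\prod_{l\ne k}t_l}{t_k},$$
which is at most one by (4.1). The initial state gives $p\le\prod_kt_k$. ∎

### Proof of Theorem 4.1

Let $\ell_k$ be the largest $\ell\ge0$ with $\tau_{k\ell}\le\phi_k(\lambda)$, and put $t_k=3\sqrt L\,\phi_k(\lambda)$. For $h>\ell_k$, definition (3.1) forces $\lambda\tau_{kh}^2/m_{kh}\le\phi_k(\lambda)^2$. Hence $\omega_k\le t_k^2/(9\lambda)$. The three terms in (4.1) are at most $t_k/3$, $t_k/9$ and $t_k/9$, which proves the first claim.

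For the second, let $\lambda^*$ attain $N^*$ and take $\lambda=D\lambda^*$. Then use $\Phi(D\lambda^*)\le D^{d/2}\Phi(\lambda^*)$ and $\Phi(\lambda^*)=\lambda^*/N^*\le n/N^*$. ∎

### Proof of Lemma 4.2

Consider four subjects of one factor $b$, allowing repetitions. Their product has mean zero unless each first-layer group contains an even number of them. In that case, the mean is the product of the correlations of links having an odd number of them below.

The upward pairing used above splits these links into two disjoint paths. So the mean equals the product of two pair correlations, for one of the three pairings. Pair correlations are nonnegative, and averaging over a group gives $\mathrm E\{\Pi_{k\ell}b(i)\}^4\le3\bar\tau_{k\ell}^2$.

The inner product in (4.2) has mean $\bar\tau_{k\ell}1\{j=j'\}$ and averages independent contributions from $m_{k1}$ first-layer groups. Its variance is therefore at most $3\bar\tau_{k\ell}^2/m_{k1}$. Take $\mu=\max_k(L_k/m_{k1})^{1/4}$. Chebyshev's inequality and a union bound give failure probability $O(\mu^2)$. ∎

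### Proof of Lemma 4.3

We use the following inequality of Tropp [18]. For independent centered $p\times q$ random matrices $X_a$,
$$\mathrm E\Big\|\sum_aX_a\Big\|_{\rm op}^2\le Cv\log(p+q)+C\log^2(p+q)\,\mathrm E\max_a\|X_a\|_{\rm op}^2,\tag{A.1}$$
where $v$ is the larger of the operator norms of $\sum_a\mathrm EX_aX_a^\top$ and $\sum_a\mathrm EX_a^\top X_a$.

Write $m=m_k$ and $A=\mathrm E\hat A$. By (4.2), $AA^\top$ has rank $r$, its range is spanned by the projected factors, and its nonzero eigenvalues are $\gamma^2\{1+o(1)\}$. Moreover,
$$\gamma\le1,\qquad\frac mB\le\frac{\sqrt{m_*}}B\le\frac{C\gamma^2}{\log^2n},\qquad\mathrm E(y_a^2\mid I_a)\le C,\qquad\mathrm E\max_ay_a^2\le C\log n.$$
For a fixed matrix $W$ with at most $m_*$ columns, (A.1) therefore gives
$$\mathrm E\|(\hat A-A)W\|_{\rm op}^2\le\frac{C\log n}{B}\max\{\|W\|_F^2,\,m\|W\|_{\rm op}^2\}+\frac{C\gamma^4}{\log n}\max_c|W^\top e_c|^2.\tag{A.2}$$
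Taking $W=I$ and using $m\le m_*/m$, we obtain
$$\frac{m\log n}{B}\,\mathrm E\|\hat A'\|_{\rm op}^2\le\frac{C\gamma^4}{\log n}.$$

Next apply (A.1) to the block-diagonal matrix whose blocks are the columns of $\hat A'-A$. Here $v\le Cm/B$, so $\mathrm E\max_c|\hat A'e_c|^2\le C$.

Finally,
$$\hat A\hat A'^\top-AA^\top=(\hat A-A)\hat A'^\top+A(\hat A'-A)^\top.$$
Apply (A.2) conditionally with $W=\hat A'^\top$ to the first term, and with $W=A^\top$ to the transpose of the second. In both cases $\|W\|_F^2\le m\|W\|_{\rm op}^2$. The expected squared norm of the difference is thus $O(\gamma^4/\log n)$, and Wedin's perturbation theorem completes the proof. ∎

### Proof of Lemma 4.4

Drop the indices $k,\ell$. We have $\mathrm Eg=\sum_{j'}c_{j'}b_{j'}$, where $c_{j'}=\prod_{l\ne k}\langle w^l,b^l_{j'}\rangle$. Alignment gives $c_j^2\ge\prod_{l\ne k}t_l$ and $|c_{j'}|\le\kappa^2c_j$ for $j'\ne j$.

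For any fixed $u$, the variance of $\langle g,u\rangle$ is at most $(r^2+\sigma^2)\|u\|^2/B$. Hence $e=\Pi(g-\mathrm Eg)$ satisfies
$$\mathrm E\|e\|^2\le Cm/B,\qquad\mathrm E\langle e,b_{j'}\rangle^2\le C\bar\tau/B.\tag{A.3}$$
By Markov's inequality, outside an event of the stated probability,
$$\|e\|\le\frac{c_j\bar\tau}{4\sqrt{t'}},\qquad|\langle e,b_{j'}\rangle|\le\frac{\kappa c_j\bar\tau}4\quad\text{for all }j'.$$
Then (4.2) gives
$$\Big|\frac{\langle\Pi g,b_{j'}\rangle}{c_j\bar\tau}-1\{j'=j\}\Big|\le\kappa^2+r\mu+\frac\kappa4\le\frac\kappa2.$$
Since $t'\le\bar\tau/4$, we also have $\|\Pi g\|\le1.1\,c_j\sqrt{\bar\tau}+\|e\|\le0.8\,c_j\bar\tau/\sqrt{t'}$. These two bounds imply $t'$-alignment. ∎

### Proof of Theorem 4.2

The batch size satisfies $B\ge C^{-1}\lambda\Phi(\lambda)^{-1}\log^2n$ for all $1\le\lambda\le\Lambda$. Condition on factors satisfying (4.2).

For the layers active at $1$, we have $\Phi(1)\le\gamma^2/\sqrt{m_*}$. Every mode to which the spectral step is applied has $m_k\le\sqrt{m_*}$. By Lemma 4.3, with probability tending to one, each net contains a point within $\kappa/3$ of each normalized projected factor. Such a point is $\phi_k(1)/4$-aligned with the corresponding component.

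Suppose the inputs of a refinement are $\phi_l(\lambda)/4$-aligned, and let $\lambda\le\lambda'\le2\lambda$. Use the layer active at $\lambda'$ and take $t'=\phi_k(\lambda')/4$. This layer satisfies $\phi_k(\lambda')\le\tau_{k\ell}$ and $\phi_k(\lambda')^2\le\lambda'\tau_{k\ell}^2/m_{k\ell}$. Lemma 4.4 bounds the failure probability by
$$\frac{C\phi_k(\lambda')}{\lambda\log^2n}\Big(\frac{\phi_k(\lambda')m_{k\ell}}{\tau_{k\ell}^2}+\frac1{\tau_{k\ell}}\Big)\le\frac C{\log^2n}.$$
There are $O(\log n)$ refinements, including the initial one with $\lambda'=\lambda=1$. So, with probability tending to one, each component has a final candidate that is $\phi_k(\Lambda)/4$-aligned in every mode. Its outer product $W$ satisfies
$$\langle W,\Theta\rangle\ge(1-r\kappa^d)2^{-d}\Phi(\Lambda)^{1/2}.$$

For any factors, each average $B^{-1}\sum_ay_aW(I_a)$ has variance at most $C/B$. Thus, unconditionally,
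$$\mathrm E\langle\hat W,\Theta\rangle\ge\mathrm E\max_W|\langle W,\Theta\rangle|-CB^{-1/2}.\tag{A.4}$$
Put $\beta=2^{-d-1}\Phi(\Lambda)^{1/2}$. Since $B^{-1/2}=o(\beta)$, the right side is eventually at least $\beta$. Hence $rR^2=2\beta\,\mathrm E\langle\hat W,\Theta\rangle-\beta^2\ge\beta^2$.

If $\Lambda=n$, the good candidates are $1/4$-aligned. In the rounding step, $\mathrm Eg$ then has the signs of $b^k_j$, with entries bounded away from zero. By (A.3), $\mathrm E\|g-\mathrm Eg\|^2\le Cn/B\to0$, so the fraction of wrong signs is $o_P(1)$. One of the boundedly many sums is therefore within $o_P(1)$ of $\Theta$, and by Chebyshev's inequality so is the chosen sum. All entries are bounded by $r$, whence $R^2\to1$. ∎

### Proof of Theorem 4.3

For (i), apply Proposition 4.1 with $\ell_k=\ell$ and $t_k=t=\tau_\ell(d-1)/(d-2)$. Here $\omega_k=\{1+o(1)\}/M_{\ell+1}$. For large $n$,
$$N\vartheta\omega_kt^{d-1}\le\frac{(1-\epsilon/2)\tau_\ell}{d-2},\qquad\frac{D\omega_k}t\le\frac{\epsilon\tau_\ell}{2(d-2)}.$$
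So (4.1) holds, and $t\le2\tau_\ell$. We prove (ii) in four steps.

*Step 1: the first layer.* Let $x^k_h$ be the vector of layer-$h$ signs in mode $k$. Suppressing $k$,
$$\Pi_hb-\sqrt{\tau_h}\,x_h=\sum_{i>h}\Pi_h\big(\sqrt{\tau_i}\,x_i-\sqrt{\tau_{i-1}}\,x_{i-1}\big).$$
Given layer $i-1$, each entry of the $i$th term averages $m_i/m_h$ independent centered variables bounded by $2\sqrt{\tau_i}$. Assumption 4.2 gives $\tau_im_h/m_i\le\tau_h/\log^2n$. By Hoeffding's inequality, with probability tending to one,
$$\Pi_hb^k=\sqrt{\tau_h}\{x^k_h+o(1)\}\quad\text{uniformly over entries, modes and layers.}\tag{A.5}$$
Condition on factors satisfying (4.2) and (A.5).

Say that layer $h$ is *learned* if we hold sign vectors $s^k$, constant on its groups, that agree with $x^k_h$ on a fraction $1-o(1)$ of entries. Apply the spectral step to every mode at layer one, with $B=\lceil M_1^{d/2}\log^2n\rceil$, and take signs. By Lemma 4.3, this learns layer one up to one global sign per mode. We run the remaining steps for all $2^d$ choices and analyze the correct one.

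We show that, for any fixed $\delta>0$, one can pass from layer $h$ to layer $h+1$ using at most $(1+7\epsilon/8)N_h$ observations, with failure probability at most $\delta+o(1)$.

*Step 2: tree statistics.* Put
$$m=m_{h+1},\qquad\eta=\tau_h/\tau_{h+1},\qquad v^k=\Pi_{h+1}b^k/\sqrt{\tau_{h+1}},\qquad\vartheta'=\vartheta\tau_{h+1}^d.$$
Then $\eta\to0$ and $m\eta\ge m_h\to\infty$. By (A.5), the entries of $v^k$ have modulus $1+o(1)$, and $\langle s^k,v^k\rangle=\{1+o(1)\}\sqrt\eta$.

Take $B=\lfloor(1+\epsilon/2)N_h\rfloor$ observations and set $z_a=\tau_{h+1}^{d/2}\tanh(y_a/\sigma^2)$. Given the layer-$(h+1)$ groups $u=(u_1,\dots,u_d)$ of an observation,
$$\mathrm E(z_a\mid u)=\vartheta'\prod_kv^k(u_k),\qquad\mathrm E(z_a^2\mid u)=\vartheta'.$$
Also $B\vartheta'\eta^{d-2}/m\to\alpha$, where $\alpha=(1+\epsilon/2)c_d$.

A *shape* $T$ is a finite rooted hypertree whose root has mode $k$ and is not a leaf. Each nonleaf vertex has exactly one edge below it, joining it to $d-1$ new vertices, one in each other mode. A shape with $|T|$ edges has $(d-1)|T|+1$ vertices and $(d-2)|T|+1$ leaves. It has no nontrivial automorphism preserving the root and the modes.

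The series $X=1+\sum_T\alpha^{|T|}$ satisfies $X=1+\alpha X^{d-1}$. Since $\max_{X\ge1}(X-1)/X^{d-1}=c_d<\alpha$, it diverges. Thus $Z=\sum_{|T|\le H}\alpha^{|T|}$ can be made arbitrarily large by choosing a large constant $H$.

An *embedding* of $T$ assigns a layer-$(h+1)$ group of the proper mode to each vertex, and distinct observations to the edges. Each observation must lie in the groups assigned to its edge. Define
$$F_T(u)=\sum_{\substack{\text{embeddings with}\\\text{root group }u}}\ \prod_{\text{edges}}z_a\prod_{\text{leaves}}\big\{\sqrt\eta\,s(\text{leaf group})\big\},\qquad F=\sum_{|T|\le H}F_T.$$
Enumerating tuples of at most $H$ observations computes $F$ in polynomial time. Writing $v=v^k$, we claim that
$$\langle F,v\rangle=\{Z+o_P(1)\}\eta,\qquad\mathrm E\|F\|^2\le\{Z+o(1)\}\eta.\tag{A.6}$$

*Step 3: moments.* In $\mathrm E\langle F_T,v\rangle$, the sum over groups factorizes over vertices. Up to factors $1+o(1)$, each edge contributes $B\vartheta'm^{-d}$, each nonleaf vertex contributes $m$, and each leaf contributes $m\eta$. Dividing by $m$ for the inner product gives
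$$\mathrm E\langle F_T,v\rangle=\{1+o(1)\}\alpha^{|T|}\eta.$$

For second moments, classify pairs of embeddings of $T,T'$ by the matching $\mathcal M$ of edges that use the same observation. There are boundedly many classes. Glue the shapes along $\mathcal M$, respecting modes. For $\langle F_T,F_{T'}\rangle$, also glue the roots. The glued hypergraph has $e=|T|+|T'|-|\mathcal M|$ edges. Write its number of vertices as $(d-1)e+1-c$.

In $T$, let $p$ and $q$ count the connected components formed by the matched and unmatched edges, respectively. Let $\iota=1$ if the root edge is matched, and $\iota=0$ otherwise. An unmatched component with $i$ edges has $(d-2)i+1$ bottom vertices. Each is a leaf of $T$ or the top of a matched component. So the number of leaves in unmatched edges is
$$(d-2)(|T|-|\mathcal M|)+\Delta,\qquad\Delta=q-p+\iota.$$
Define $q'$ and $\Delta'$ likewise for $T'$.

Again up to factors $1+o(1)$, each glued edge contributes at most $B\vartheta'm^{-d}$ and each vertex at most $m$. Every leaf of either shape carries a factor $\sqrt\eta$. A leaf in an unmatched edge gains a second factor $\sqrt\eta$ from averaging $sv$. Before normalization of the inner products, the class therefore contributes at most
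$$\{1+o(1)\}\,\alpha^e\,m^{1-c}\,\eta^{1+(\Delta+\Delta')/2}\tag{A.7}$$
in absolute value.

First consider $\mathrm E\langle F_T,F_{T'}\rangle$. The matched edges and the root of $T$ cover $(d-1)|\mathcal M|+p+1-\iota$ vertices, each glued to a vertex of $T'$. Counting vertices gives $c\ge p-\iota\ge0$. Thus $\Delta\ge q-c$, and symmetrically $\Delta'\ge q'-c$. After division by $m$, (A.7) is at most
$$\{1+o(1)\}\,\alpha^e\,\eta^{1+(q+q')/2}(m\eta)^{-c}.$$
This is $o(\eta)$ unless $q=q'=c=0$. In that case the gluing is an isomorphism of shapes, so $T=T'$ and $\mathcal M$ is the identity. These classes sum to at most $\{Z+o(1)\}\eta$, which proves the second part of (A.6).

Next consider $\mathrm E\langle F_T,v\rangle^2$, where only matched edges are glued. The empty matching contributes at most the squared mean. For a nonempty matching, the same vertex count gives $c\ge p-1\ge0$. Since $q+\iota\ge1$, we have $\Delta\ge-c$, and likewise $\Delta'\ge-c$. After division by $m^2$, (A.7) is $O\{\eta^2(m\eta)^{-1-c}\}=o(\eta^2)$. Chebyshev's inequality completes the proof of (A.6).

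*Step 4: completing the layer.* By (A.6) and Markov's inequality, $F/\|F\|$ is $t_0$-aligned in every mode, with $t_0=\sqrt Z\,\tau_h/2$, except with probability at most $dZ^{-1/2}+o(1)$.

Refine at layer $h+1$ with targets $t_{i+1}=\min(2t_i,\tau_{h+1}/4)$ until $\tau_{h+1}/4$ is reached. Use batches $B_i=\lfloor\epsilon N_h2^{-i/2}/16\rfloor$, which total at most $\epsilon N_h/4$. Because $m\eta\to\infty$, Lemma 4.4 bounds the failure probability at step $i$ by
$$\frac{CM_{h+1}}{B_it_i^{d-2}}\le\frac{C\,2^{-i/2}}{\epsilon\sqrt Z}.$$
For large $H$, all these failure probabilities sum to at most $\delta+o(1)$.

Now round with a batch of size $\lfloor\epsilon N_h/8\rfloor$. By (A.5), $\Pi_{h+1}\mathrm Eg$ has the signs of $x^k_{h+1}$, with entries of modulus at least $C^{-1}\tau_{h+1}^{d/2}$. By (A.3), the noise has expected squared norm
$$O(m/N_h)=O(\tau_{h+1}^d\eta^{d-2})=o(\tau_{h+1}^d).$$
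Hence layer $h+1$ is learned.

Repeat this for $h=1,\dots,\ell$. With probability at least $1-L\delta-o(1)$, one of the $2^d$ resulting sign tensors has inner product $\{1+o(1)\}\tau_{\ell+1}^{d/2}$ with $\Theta$. Select $\hat W$ using $\lfloor\epsilon N_\ell/8\rfloor$ further observations, and output $\tau_{\ell+1}^{d/2}\hat W$. Since $N_\ell\tau_{\ell+1}^d\to\infty$, (A.4) gives
$$R^2\ge\{1-2L\delta-o(1)\}\tau_{\ell+1}^d.$$
Taking $\delta=\epsilon/(4L)$ proves (ii). ∎
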